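# The Computational Cost of Joint Parameter and State Estimation: A Sharp Threshold and a Conditionally Optimal Supervisory Multi-Observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much computation is needed to estimate the state and $n$ constant parameters of a persistently excited discrete-time system. The parameters lie in a known box, errors are measured in the maximum norm, and $\kappa$ is the ratio of the upper and lower gains from parameter error to output error. For nonlinear systems with robust exponentially stable observers, a new sampling policy gives exponential convergence, up to a margin proportional to the noise, with $2nm^{n-1}+1$ observers, where $m=\lfloor\kappa/2\rfloor+1$. Hence, $2n+1$ observers suffice if $\kappa<2$. For every $\kappa>2$, no polynomial-time algorithm can guarantee a smaller error than the center of the box does, unless $\mathsf{NP}=\mathsf{RP}$. This holds even for stable, noiseless linear systems with known affine parameter dependence. Under the randomized strong exponential time hypothesis, the base $m$ is optimal among all algorithms whenever $\kappa>2$ is not an even integer. Unlimited off-line design cannot make the on-line cost polynomial, unless products of two primes can be factored by polynomial-size circuits. Hardness at a fixed condition number also holds in the Euclidean norm, if the settling time and output matrix may grow with $n$.

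## I. Introduction

Estimating the parameters of a model together with its state is difficult even when either task alone is easy. The basic example is a linear system whose matrices depend affinely on the parameters. Fitting such a model is a nonconvex problem, for which initialization procedures and relaxations have been developed, see, e.g., [1], [2]. Moving horizon estimators offer convergence guarantees for nonlinear systems [3], but they also involve nonconvex optimization.

The supervisory observer of Chong et al. [4] avoids local minima by running one state observer for each of many parameter samples. Meijer et al. [5] developed this approach for noisy discrete-time systems and proved convergence under a persistence of excitation (PE) condition. As they point out, the number of observers is exponential in the number of parameters. Zooming [4], [5] and the DIRECT algorithm [6] reduce the effort, and [5] asks for non-conservative estimates of the number of observers. Behind this lies a more basic question. Is the exponential cost a weakness of sampling, or must every globally convergent estimator pay it?

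In this paper, we answer this question in terms of the condition number $\kappa$ of the excitation in the maximum norm. First, we give a supervisory observer that compares opposite faces of a box. Its size is linear in the number of parameters $n$ for $\kappa<2$, and has exponential base $\lfloor\kappa/2\rfloor+1$ otherwise. Second, we show that this base cannot be improved. For schemes that only sample the model, this is unconditional. Our main result concerns arbitrary algorithms that know the model. Under the randomized strong exponential time hypothesis, and for $\kappa>2$ not an even integer, none has a smaller base, even on stable linear systems with affine parameter dependence. In this worst-case sense, a bank of observers is an optimal way to solve the problem.

Many problems in systems theory are NP-hard [7]. Recent examples concern deciding identifiability [8] and minimizing a fitting criterion [9]. The difficulty here is that PE excludes ambiguity and ill-conditioning: *every* pair of parameters must produce outputs that differ in proportion to their distance. To the best of our knowledge, no computational lower bound was known for linear systems under this condition. Hardness under a stability promise has been studied for clustering [10]. Locating a point from approximate distances is studied in [11], [12], where the distances come from an oracle. The bounds in [11] concern Euclidean path length and have different upper and lower bases. Our construction is a well-conditioned polynomial analogue of the one-to-one one-way functions of Grollmann and Selman [13], which reveal their argument unless it is a valid witness.

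Section II defines the problem. Section III presents the supervisory observer and Section IV the lower bounds. Sections V and VI contain a case study and conclusions. The proofs are collected in the Appendix.

**Notation.** The maximum norm and its induced matrix norm are denoted by $\|\cdot\|$, and their Euclidean counterparts by $\|\cdot\|_2$. For an index set $S$, $q_S$ is the corresponding subvector of $q$. The all-ones vector is $\mathbf 1$. For $g\geqslant0$, $\operatorname{sat}(s,g)$ is the median of $-g$, $s$ and $g$. We write $\operatorname{poly}$ for an unspecified polynomial.

## II. Problem definition

Consider the system
$$x_{k+1}=f(x_k,p,u_k,v_k),\qquad y_k=h(x_k,p,u_k,w_k),\tag{1}$$
with state $x_k$, known input $u_k$ and measured output $y_k$. The unknown constant parameter belongs to a box, normalized to $\mathbb P=[-1,1]^n$. The noise level $\Delta:=\sup_k\|(v_k,w_k)\|$ is finite but unknown. For each $q\in\mathbb P$, an observer
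$$\hat x_{k+1}=\hat f(\hat x_k,q,u_k,y_k),\qquad \hat y_k=h(\hat x_k,q,u_k,0)\tag{2}$$
is available, with errors $\tilde x_k=\hat x_k-x_k$ and $\tilde y_k=\hat y_k-y_k$. For a window length $N_{\rm pe}\geqslant1$, its monitoring signal is
$$\mu_k(q)=\Big(\frac1{N_{\rm pe}}\sum_{j=k-N_{\rm pe}}^{k-1}\|\tilde y_j\|^2\Big)^{1/2}.$$
The following assumptions concern the trajectory of (1) being observed. They must hold for every $q\in\mathbb P$, every starting time $k_0$ and every initial observer state.

**Assumption 1.** There are $c\geqslant1$ and $\lambda\in(0,1)$ such that, for $k\geqslant k_0$,
$$\|\tilde x_k\|\leqslant c\big(\lambda^{k-k_0}\|\tilde x_{k_0}\|+\|q-p\|+\Delta\big).$$

**Assumption 2.** There are $b\geqslant a>0$ and $T\geqslant N_{\rm pe}$ such that, for $k\geqslant k_0+T$,
$$a\|q-p\|-\eta\leqslant\mu_k(q)\leqslant b\|q-p\|+\eta,\tag{3}$$
where $\eta=c(\lambda^{k-k_0}\|\tilde x_{k_0}\|+\Delta)$.

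These are linear-gain versions of the robustness and PE conditions in [5], with an allowance for noise and transients in the PE bound. We call $\kappa=b/a$ the *condition number*. Our objective is to determine how the cost of estimating $p$ and $x_k$ depends on $n$ and $\kappa$.

## III. Supervisory observer: face sampling policy

To shrink a box, it is not necessary to identify a sample close to $p$. It suffices to rule out one face in each coordinate direction, and this can be done with a coarser grid.

### A. Multi-observer

Let $m=\lfloor\kappa/2\rfloor+1$, so that $\kappa<2m$. Choose a zooming factor $\alpha<1$ with
$$\alpha>\frac{\kappa}{2m},\qquad \alpha\geqslant1-\frac1{2m}.\tag{4}$$
Stage $j$ consists of the times $jM\leqslant k<(j+1)M$. It uses a cube $\mathbb P_j$ with center $\pi_j$ and radius $\alpha^j$, starting from $\mathbb P_0=\mathbb P$.

Each of the $2n$ faces of $\mathbb P_j$ is divided into $m^{n-1}$ equal cubes, and an observer is run at the center of each. One more observer is run at $\pi_j$. It provides the estimates $\hat x_k$ and $\hat p_k=\pi_j$. All observers start stage $j$ from $\hat x_{jM}$. Their number is
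$$N=2nm^{n-1}+1.\tag{5}$$

### B. Supervisor

At time $(j+1)M$, each face is scored by the smallest monitoring signal among its samples. In each coordinate, the supervisor selects the face with the lower score, breaking ties arbitrarily. It keeps the subinterval of length $2\alpha^{j+1}$ that adjoins this face. The product of these intervals is $\mathbb P_{j+1}\subset\mathbb P_j$.

### C. Convergence guarantees

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\|\hat x_0-x_0\|\leqslant\Delta_{\tilde x}$. Set*
$$\theta=a\alpha-\frac b{2m},\qquad E=\max\Big\{\Delta_{\tilde x},\frac{4c}\alpha\Big\},\qquad\gamma=\max\Big\{1,\frac{4c}\theta\Big\},$$
*and choose $M\geqslant T$ with $c\lambda^M\leqslant\min\{\alpha/2,\theta/(4E)\}$. Then, throughout stage $j$,*
$$\|\hat p_k-p\|\leqslant\rho_j,\qquad\|\hat x_k-x_k\|\leqslant c(E+2)\rho_j,$$
*where $\rho_j=\max\{\alpha^j,\gamma\Delta\}$.*

The scheme does not use the noise level. For $\kappa<2$, it needs only $2n+1$ observers. Without noise, a single stage gives an error smaller than one, which is the error guaranteed by the trivial estimate $\hat p=0$. The next proposition shows that, for large $n$, no sampling policy achieves this with fewer samples, up to a factor of order $n$.

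**Proposition 1.** *Let $\kappa\geqslant2$. There are $m^n$ noiseless systems satisfying Assumptions 1 and 2, with $a=1$ and $b=\kappa$, that have the following property. Consider any randomized scheme that measures the output and accesses the model only at $N$ adaptively chosen parameter values. For one of these systems and some $p$, it achieves $\|\hat p-p\|<1$ with probability at most $(N+(m-1)^n)/m^n$.*

## IV. Lower bounds: linear systems with affine parameter dependence

Proposition 1 says nothing about algorithms that exploit the equations of the model. We now allow all such algorithms, and we restrict the plant to a very simple class.

### A. System class

Consider
$$x_{k+1}=A(p)x_k+B(p)u_k+v_k,\qquad y_k=Cx_k+w_k,\tag{6}$$
with scalar input. Here, $A$ and $B$ are affine in $p$, and all coefficients are rational. Let $L$ be the bit length of this description, and let $\Phi(p)=C(I-A(p))^{-1}B(p)$ be the static gain. The class $\mathcal L(\kappa,D)$ consists of the systems for which, for all $p,q\in\mathbb P$,
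$$\|A(p)\|\leqslant\tfrac12,\quad A(p)^D=0,\quad\|B(p)\|\leqslant1,\quad\|C\|\leqslant D,\tag{7}$$
$$\|q-p\|\leqslant\|\Phi(q)-\Phi(p)\|\leqslant\kappa\|q-p\|.\tag{8}$$
These systems are contractive, settle in $D$ steps and are globally identifiable. A noise-free copy of the plant is a deadbeat observer. Without noise, $u_k\equiv1$ satisfies the PE condition of [5] with window $D+1$ and lower bound $\|q-p\|^2$.

### B. Estimators

An *estimator* is any randomized algorithm that receives the coefficients of (6), experiments on the plant and returns $\hat p$. The plant is noiseless and starts at $x_0=0$. The estimator may choose rational inputs adaptively and read the outputs to any precision. Its running time counts bit operations.

An estimator is *nontrivial* on a class if, for each system in the class and each $p\in\mathbb P$, it achieves $\|\hat p-p\|<1$ with probability at least $2/3$.

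**Proposition 2.** *Fix $\kappa$ and $D$. With $u_k\equiv1$, $x_0=0$ and copies of the plant as observers, every system in $\mathcal L(\kappa,D)$ satisfies Assumptions 1 and 2 with $a=1$, $b=\kappa$ and constants independent of $n$. The scheme of Section III attains any accuracy $\nu\in(0,1)$ in time*
$$(\lfloor\kappa/2\rfloor+1)^n\operatorname{poly}(L,\log(1/\nu)).$$

The lower bounds use the randomized forms of two standard hypotheses [14] on the satisfiability of Boolean formulas with $n$ variables.

- The *exponential time hypothesis* (ETH): for some $\varepsilon>0$, no randomized algorithm decides 3-SAT in time $O(2^{\varepsilon n})$.
- The *strong exponential time hypothesis* (SETH): for each $\varepsilon\in(0,1)$ there is an $\ell$ such that no randomized algorithm decides $\ell$-SAT in time $O((2-\varepsilon)^n)$.

Calabro et al. [15] proved that each hypothesis implies the same statement for formulas promised to have at most one satisfying assignment. By Valiant and Vazirani [16], a randomized polynomial-time algorithm for 3-SAT under this promise implies $\mathsf{NP}=\mathsf{RP}$.

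### C. Complexity bounds

The following theorem is our main result.

**Theorem 2.** *Let $\kappa>2$.*

*(a) There is a $D$ such that no nontrivial estimator on $\mathcal L(\kappa,D)$ runs in time $\operatorname{poly}(L)$, unless $\mathsf{NP}=\mathsf{RP}$, or in time $2^{o(n)}\operatorname{poly}(L)$, unless ETH fails.*

*(b) Assume SETH. For each $\varepsilon\in(0,1)$ there is a $D$ such that no nontrivial estimator on $\mathcal L(\kappa,D)$ runs in time*
$$(\lceil\kappa/2\rceil-\varepsilon)^n\operatorname{poly}(L).$$

*Both statements also hold for the task of estimating $x_k$, at any one time $k\geqslant1$ and with error smaller than one, when $u_k\equiv1$.*

Unless $\kappa$ is an even integer, $\lceil\kappa/2\rceil=\lfloor\kappa/2\rfloor+1$. Under SETH, the optimal cost is therefore polynomial for $\kappa<2$, has base $2$ for $2<\kappa<4$, has base $3$ for $4<\kappa<6$, and so on.

Theorem 2 counts all computation, including the design of the estimator. An expensive design is often acceptable if the resulting estimator is cheap to run. The next theorem addresses that possibility.

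**Theorem 3.** *For each $\kappa>2$ there are $D$ and systems $\mathcal S_1,\mathcal S_2,\ldots\in\mathcal L(\kappa,D)$, with $\mathcal S_s$ constructible in time $\operatorname{poly}(s)$, such that the following holds. The noiseless response of $\mathcal S_s$ from rest is $y_k=\Phi(p)u_{k-d}$ for a known $d$. Suppose that Boolean circuits of size $\operatorname{poly}(s)$, designed with unlimited effort, map $\Phi(p)$ to an estimate with $\|\hat p-p\|<1$ for every vertex $p$ of $\mathbb P$. Then circuits of size $\operatorname{poly}(s)$ factor all $s$-bit products of two primes.*

The threshold and the bases above refer to the maximum norm. The exponential cost itself does not depend on this choice.

**Theorem 4.** *There are absolute constants $\kappa_0,\nu_0>0$ with the following property. Consider the systems satisfying (7) and (8) in the Euclidean norm, with $\kappa=\kappa_0$ and $D$ unrestricted. No estimator that achieves $\|\hat p-p\|_2\leqslant\nu_0\sqrt n$ with probability $2/3$ on this class runs in time $\operatorname{poly}(L)$, unless $\mathsf{NP}=\mathsf{RP}$, or in time $2^{o(n)}\operatorname{poly}(L)$, unless ETH fails.*

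**Remark 1.** These are worst-case statements. The hard systems have polynomially many states and outputs, and the theorems do not exclude efficient methods under further structure. For instance, if $\Phi$ is affine, estimating $p$ is a linear regression.

## V. Case study

We first compare the numbers of observers. Selecting the smallest monitoring signal on a uniform grid with $g$ points per axis gives, by (3) with $\eta=0$, the error bound $\kappa/g$. This justifies zooming once $g>\kappa$. For $n=20$, the resulting sizes are as follows.

| $\kappa$ | Uniform grid, $(\lfloor\kappa\rfloor+1)^n$ | Face sampling, (5) |
|---|---|---|
| $1.9$ | $1.0\cdot10^6$ | $41$ |
| $3$ | $1.1\cdot10^{12}$ | $2.1\cdot10^7$ |
| $5$ | $3.7\cdot10^{15}$ | $4.6\cdot10^{10}$ |

Next, we give explicit hard systems with $\kappa=16$ that settle in four steps. Take a 3-SAT formula with a unique solution $z\in\{-1,1\}^n$, where $1$ means true. Let $\varphi(q)$ list the functions
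$$\tfrac12(1-q_i^2)\qquad\text{and}\qquad\tfrac1{12}(1-l_1)(1-l_2)(1-l_3),$$
one for each variable and one for each clause, with literals $l_j\in\{\pm q_1,\dots,\pm q_n\}$. On $\mathbb P$, each is $1$-Lipschitz and takes values in $[0,1]$. Let $\Phi(q)$ list all $8\varphi_j(q)$ and $8\varphi_j(q)q_i$. Then $\Phi$ is $16$-Lipschitz.

For the lower bound in (8), take $q,q'\in\mathbb P$. If some $\varphi_j(q)\geqslant1/4$, the bound follows from
$$\varphi_j(q)(q-q')=\big[\varphi_j(q)q-\varphi_j(q')q'\big]-\big[\varphi_j(q)-\varphi_j(q')\big]q'.$$
The same applies with $q$ and $q'$ exchanged. Otherwise, all coordinates of both points exceed $1/\sqrt2$ in magnitude. Both have the sign pattern $z$, since a violated clause would give a value above $1/4$. Then $4|q_i^2-q_i'^2|\geqslant|q_i-q_i'|$ for all $i$, as required.

Every monomial of $\Phi$ is a product $\xi_1\xi_2\xi_3\xi_4$ with $\xi_l\in\{1,p_1,\dots,p_n\}$. It is realized by the chain
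$$x^1_{k+1}=\xi_1u_k,\qquad x^l_{k+1}=\tfrac12\xi_lx_k^{l-1},\quad l=2,3,4,$$
with the coefficients placed in $C$. At $p=z$, the output from rest vanishes for every input. These data identify $p$ uniquely and robustly, but computing $p$ from them means solving the formula.

## VI. Conclusions

We related the cost of joint parameter and state estimation to the condition number of the excitation in the maximum norm. Below two, a linear number of observers suffices. Above two, the problem is intractable under standard hypotheses, already for stable linear systems with affine parameter dependence. Under SETH, face sampling attains the optimal exponential base, except possibly at even integer values of $\kappa$.

The complexity of the linear class at those values remains open. Other open questions are the optimal base for this class in the Euclidean norm, and whether hardness persists when the static gain is quadratic in the parameters.

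## Appendix

For $m\geqslant2$, let $\delta=1/(m-1)$ and let $\Sigma=\{-1,-1+2\delta,\dots,1\}$ be the grid with $m$ points. An open interval of length two misses $-1$ or $1$. Hence, for every $\hat p$,
$$\#\{z\in\Sigma^n:\|\hat p-z\|<1\}\leqslant(m-1)^n.\tag{9}$$

### Proof of Theorem 1

By (4), $\theta>0$. Let $e_j=\|\hat x_{jM}-x_{jM}\|$. Let $J$ be the first index with $2\alpha^J<\gamma\Delta$, with $J=\infty$ if $\Delta=0$. We prove by induction that
$$p\in\mathbb P_{\min\{j,J\}},\qquad e_j\leqslant E\rho_j.\tag{10}$$
This holds for $j=0$. Suppose it holds for $j$.

If $j\leqslant J$, then $\|\pi_j-p\|\leqslant\alpha^j$. If $j>J$, both points lie in $\mathbb P_J$, so $\|\pi_j-p\|\leqslant2\alpha^J<\gamma\Delta$. Thus, $\|\pi_j-p\|\leqslant\rho_j$. Since also $\Delta\leqslant\rho_j$, Assumption 1 gives the claimed state bound during stage $j$, as well as
$$e_{j+1}\leqslant\tfrac\alpha2E\rho_j+2c\rho_j\leqslant\alpha E\rho_j\leqslant E\rho_{j+1}.$$

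It remains to show that $p\in\mathbb P_{j+1}$ if $j<J$. Write $r=\alpha^j$. Then $\rho_j\leqslant2r$ and $\gamma\Delta\leqslant2r$. At the end of the stage, (3) therefore holds for all observers with
$$\eta\leqslant2c\lambda^MEr+2cr/\gamma\leqslant\theta r.$$
Suppose that some $p_i$ is outside the retained interval. Its distance from the selected face exceeds $2\alpha r$, so the score of that face exceeds $(2a\alpha-\theta)r$. Its distance from the opposite face is less than $2(1-\alpha)r\leqslant r/m$. The opposite face thus has a sample within $r/m$ of $p$, and its score is at most
$$(b/m+\theta)r=(2a\alpha-\theta)r.$$
This contradicts the selection rule and proves (10). ∎

### Proof of Proposition 1

Let $K=2(m-1)\leqslant\kappa$. For $z\in\Sigma^n$, let $\Phi_z(q)$ list
$$\operatorname{sat}(q_i-t,K\|q-z\|),\qquad 1\leqslant i\leqslant n,\quad t\in\Sigma.$$
A median of $K$-Lipschitz functions is $K$-Lipschitz, and the component with $t=z_i$ equals $q_i-z_i$. Hence, $\Phi_z$ satisfies (8). The system $x_{k+1}=\Phi_z(p)$, $y_k=x_k$, $x_0=0$, with copies as observers, then satisfies both assumptions.

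Draw $z$ uniformly and set $p=z$. The plant output is zero. If $\|q-z\|\geqslant\delta$, no saturation is active, and $\Phi_z(q)$ does not depend on $z$. Fix the random choices of the scheme and run it on these unsaturated values. Each of its $N$ samples is at distance less than $\delta$ from at most one grid point. For every other $z$, the actual run coincides with this one. By (9), its output is successful for at most $(m-1)^n$ values of $z$. Averaging over the random choices proves the claim. ∎

### Proof of Proposition 2

Since $A$ and $B$ are affine and $\mathbb P$ is the unit ball, (7) implies $\|A(q)-A(p)\|\leqslant\|q-p\|/2$ and $\|B(q)-B(p)\|\leqslant\|q-p\|$. Moreover, $\|x_k\|\leqslant2+2\Delta$. Using $\|q-p\|\leqslant2$, we obtain
$$\|\tilde x_{k+1}\|\leqslant\tfrac12\|\tilde x_k\|+2\|q-p\|+3\Delta.$$
For $k\geqslant k_0+D$, nilpotency gives $\|\tilde y_k-\Phi(q)+\Phi(p)\|\leqslant(2D+1)\Delta$. The assumptions thus hold with $\lambda=1/2$, $c=2D+4$, $N_{\rm pe}=1$ and $T=D+1$.

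Take $\alpha$ rational and $\hat x_0=0$. Read the outputs to precision $\nu/\gamma$, and regard the rounding as measurement noise. By Theorem 1, $O(1+\log(1/\nu))$ time steps suffice. All numbers involved have $\operatorname{poly}(L,\log(1/\nu))$ bits, and (5) gives the running time. ∎

### Proof of Theorem 2

We need two lemmas. The first is Valiant's conversion of formulas into layered graphs [17], stated for linear systems. An *arithmetic formula* is a tree of sums and products whose leaves are rational constants or parameters. We set $u_k=0$ for $k<0$.

**Lemma 1.** *Given arithmetic formulas for the components of a polynomial map $\Phi$, one can construct in polynomial time a system (6) whose noiseless response from rest is $y_k=\Phi(p)u_{k-d}$. It satisfies $A(p)^d=0$, $\|A(p)\|\leqslant1/2$ and $\|B(p)\|\leqslant1$ on $\mathbb P$, in either the maximum or the Euclidean norm. If the formulas come from a fixed finite list, up to renaming variables, then in the maximum norm $d$ and $\|C\|$ are bounded by a constant.*

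*Proof.* Realize a leaf $\xi$ by $x_{k+1}=\xi u_k$, $y_k=x_k$. Realize products by series connections. Realize sums by parallel connections, after padding the shorter branch with unit delays. Output matrices remain constant, so the coupling $B_2(p)C_1$ in a series connection is affine. Finally, pad all components to a common delay $d$ and stack them. The delay is at most the number of leaves, so the order is polynomial.

The states form $d$ layers: $B$ feeds the first, $A$ maps each layer to the next, and $C$ reads the last. Scaling layer $l$ by $\epsilon^l$ replaces $(A,B,C)$ by $(\epsilon A,\epsilon B,\epsilon^{-d}C)$. A small rational $\epsilon$ gives the norm bounds. In the maximum norm, each stacked matrix has the largest norm of its blocks, which proves the last claim. ∎

A *constraint problem of width $\ell$* is a list of forbidden patterns $(S,\zeta)$, where $S\subset\{1,\dots,n\}$, $1\leqslant|S|\leqslant\ell$ and $\zeta\in\Sigma^S$. A *solution* is a point $z\in\Sigma^n$ with $z_S\neq\zeta$ for every listed pattern.

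**Lemma 2.** *Fix $m\geqslant2$, $\ell\geqslant1$ and $\kappa>2(m-1)$. There are an integer $D$, a rational $K'$ and a polynomial-time construction with the following properties. From a constraint problem of width $\ell$ and an index set $\mathcal I$, it produces a system with response $y_k=\Phi(p)u_{k-d}$ such that:*

*(i) $\Phi(z)=(K'z_{\mathcal I},0)$ for every solution $z$;*

*(ii) if no two distinct solutions agree on $\mathcal I$, the system belongs to $\mathcal L(\kappa,D)$.*

*Proof.* Choose a rational $K$ with $2/\delta<K<\kappa$. Choose $\tau>0$ such that $1/\tau$ is an integer, $8\tau<\delta$ and
$$K+\tau\leqslant\kappa(1-8\tau/\delta).\tag{11}$$

*Step 1: gates.* Let $\mathcal G$ consist of the functions
$$\operatorname{dist}(q_i,\Sigma)\qquad\text{and}\qquad\max\{0,2\delta-\|q_S-\zeta\|\},$$
one for each coordinate and one for each forbidden pattern. They are $1$-Lipschitz on $\mathbb R^n$ and vanish at all solutions. Let $G(q)$ be their maximum. We claim that
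$$G(q)<\delta\quad\Longrightarrow\quad\|q-z\|\leqslant G(q)\text{ for some solution }z.\tag{12}$$
Indeed, coordinatewise rounding gives $z\in\Sigma^n$ with $\|q-z\|\leqslant G(q)<\delta$. If $z$ contained a forbidden pattern, the corresponding gate would exceed $\delta$ at $q$.

*Step 2: a Lipschitz map.* Let $F(q)$ have three groups of components:
$$Kq_i,\qquad i\in\mathcal I,\tag{13a}$$
$$\frac{2\delta}\pi\sin\frac{\pi(q_i+1)}\delta,\qquad\frac{2\delta}\pi\Big(1-\cos\frac{\pi(q_i+1)}\delta\Big),\tag{13b}$$
$$\operatorname{sat}\big(q_i-t,\,K\max\{g(q),g'(q)\}\big).\tag{13c}$$
In (13b) and (13c), $i$ ranges over all coordinates, $g,g'$ over $\mathcal G$, and $t$ over $\tau\mathbb Z\cap[-1,1]$. Since $K>2$, all components are $K$-Lipschitz. Those in (13b) and (13c) vanish at solutions.

Take distinct $q,q'\in\mathbb P$, and choose $i$ such that $r:=\|q-q'\|=|q_i-q_i'|$. Under the hypothesis of (ii), we show that
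$$\|F(q)-F(q')\|\geqslant r-2\tau.\tag{14}$$

Suppose first that $K(G(q)+G(q'))\geqslant r$. Then some $t$ between $q_i$ and $q_i'$ satisfies $|q_i-t|\leqslant KG(q)$ and $|q_i'-t|\leqslant KG(q')$. Choose gates with $g(q)=G(q)$ and $g'(q')=G(q')$. The function (13c) is unsaturated at both points, so its values differ by $r$. Rounding $t$ to the permitted set changes each value by at most $\tau$, which gives (14).

Otherwise, $G(q)+G(q')<r/K\leqslant2/K<\delta$. By (12), there are solutions $z,z'$ within $G(q)$ and $G(q')$ of $q$ and $q'$, respectively. They are distinct, since $z=z'$ would give $r<r/K$. Hence, $|z_j-z_j'|\geqslant2\delta$ for some $j\in\mathcal I$. Then $K|q_j-q_j'|>K\delta>2\geqslant r$, and (13a) gives (14).

For nearby points we use (13b), which traces a circle of radius $2\delta/\pi$. If $r\leqslant\delta/2$, one of its two components for coordinate $i$ changes by at least
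$$\frac1{\sqrt2}\cdot\frac{4\delta}\pi\sin\frac{\pi r}{2\delta}\geqslant\frac4\pi r\geqslant r,\tag{15}$$
where we used $\sin x\geqslant2\sqrt2\,x/\pi$ on $[0,\pi/4]$.

*Step 3: polynomials.* Each component $\psi$ in (13b) and (13c) depends on at most $2\ell+1$ variables. Up to renaming them, it belongs to a finite list determined by $m,\ell,K,\tau$. For each member of this list, there is a rational polynomial $\bar\psi$ such that, on the cube:

- $|\bar\psi-\psi|\leqslant\tau$, and $\bar\psi$ is $(K+\tau)$-Lipschitz;
- $\bar\psi$ vanishes at every point with coordinates in $\Sigma$ at which $\psi$ vanishes;
- for (13b), $\bar\psi-\psi$ is $\tau$-Lipschitz.

To obtain it, first mollify $\psi$ if it is of type (13c). This preserves the Lipschitz constant and causes an arbitrarily small uniform error. Next, approximate the smooth function in $C^1$ by a rational polynomial. Its values at the grid zeros of $\psi$ are rational and arbitrarily small. Subtract the tensor-product Lagrange interpolant that takes these values there and is zero at the other grid points. Since the grid is fixed, this correction is arbitrarily small in $C^1$.

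Let $\bar F$ be $F$ with each $\psi$ replaced by $\bar\psi$. It is $(K+\tau)$-Lipschitz. If $r\geqslant\delta/2$, then (14) gives
$$\|\bar F(q)-\bar F(q')\|\geqslant r-4\tau\geqslant(1-8\tau/\delta)r.$$
If $r<\delta/2$, then (15) gives the lower bound $(1-\tau)r\geqslant(1-8\tau/\delta)r$. By (11), the map $\Phi=\bar F/(1-8\tau/\delta)$ satisfies (8). It satisfies (i) with $K'=K/(1-8\tau/\delta)$.

The map $\Phi$ has $O(n|\mathcal G|^2)$ components, all taken from a fixed finite list. Lemma 1 completes the construction. ∎

We now prove the theorem. Consider a constraint problem with at most one solution, and apply Lemma 2 with $\mathcal I=\emptyset$. Run the estimator on the resulting system, answer every measurement with zero, and stop it if it exceeds its time bound. Test all grid points at distance less than one from its output, and accept if one is a solution.

Unsatisfiable problems are never accepted. If there is a solution $z$, then $\Phi(z)=0$, so the answers are exactly those of the plant with $p=z$, whatever inputs are chosen. The solution is therefore found with probability at least $2/3$. By (9), at most $(m-1)^n$ points are tested.

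For (a), take $m=2$ and $\ell=3$. The constraint problems are then 3-SAT formulas, and at most one point is tested. The claims follow from [15], [16].

For (b), take $m=\lceil\kappa/2\rceil$, so that $\kappa>2(m-1)$. We use the standard grouping of Boolean variables. For large $l$, the integer $g=\lfloor l\log_2m\rfloor$ satisfies
$$(m-\varepsilon)^l<2^g\leqslant m^l.$$
Fix such $l$ and $g$, and a number $\beta$ with $(m-\varepsilon)^{l/g}<\beta<2$. By SETH and [15], there is an $\ell_0$ such that $\ell_0$-SAT with $n_0$ variables and at most one solution has no randomized $O(\beta^{n_0})$ algorithm.

Divide the variables of such a formula into groups of $g$, padding with variables forced to be false. Encode each group injectively in $\Sigma^l$ and forbid the unused patterns. Each clause becomes a bounded number of forbidden patterns of width at most $l\ell_0$. The number of solutions is unchanged, and $n=l\lceil n_0/g\rceil$. Take $D$ from Lemma 2 for this width. Since $m-1\leqslant m-\varepsilon$, an estimator as in (b) would decide the formula in time
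$$(m-\varepsilon)^n\operatorname{poly}(n_0)=O(\beta^{n_0}),$$
which is a contradiction.

Finally, append the unmeasured states $x^i_{k+1}=p_iu_k$, $i=1,\dots,n$. This preserves (7), (8) and the output. For $u_k\equiv1$ and $k\geqslant1$, an estimate of $x_k$ then contains an equally accurate estimate of $p$. ∎

### Proof of Theorem 3

Primality is decidable in polynomial time [18]. Hence, one can construct in time $\operatorname{poly}(s)$ a circuit that accepts three $s$-bit integers $(R,R_1,R_2)$ exactly when $R=R_1R_2$ and $R_1\leqslant R_2$ are primes. Introduce a variable in $\{-1,1\}$ for each input and gate. Correct evaluation and acceptance form a constraint problem of width three.

Let $\mathcal I$ index the bits of $R$. By unique factorization, no two distinct solutions agree on $\mathcal I$. Lemma 2 with $m=2$ gives $\mathcal S_s\in\mathcal L(\kappa,D)$.

If $R$ is a product of two primes and $z$ is the corresponding solution, then $\Phi(z)=(K'z_{\mathcal I},0)$ can be written down from $R$ alone. The signs of any $\hat p$ with $\|\hat p-z\|<1$ give $z$, and hence $R_1$ and $R_2$. ∎

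### Proof of Theorem 4

We use Spielman's explicit codes [19]. They encode $n_0$ bits into $n=\Theta(n_0)$ bits and correct any $\epsilon_0n$ errors, for an absolute rational $\epsilon_0\in(0,1)$. Encoding and decoding are performed by circuits of logarithmic depth, and thus by Boolean formulas of polynomial size.

Take a 3-SAT formula with $n_0$ variables and a unique solution. Let $z\in\{-1,1\}^n$ be the codeword of this solution, written with signs. The map $\Phi$ below is constructed from the formula without knowledge of $z$. We take $n$ large, and write $\approx$ for equality up to $e^{-\Omega(n)}$, uniformly on $\mathbb P$.

*Step 1: Boolean decoding.* For a word in $\{0,1\}^n$, let $\chi$ indicate whether its decoding satisfies the formula. Let $e_i$ be bit $i$ of the re-encoded decoding. By uniqueness, $\chi\cdot(2e_i-1)=\chi z_i$. Replace negation by $1-x$ and conjunction by $xy$. This extends $\chi$ and $e_i$ to arithmetic formulas of polynomial size that map $[0,1]^n$ to $[0,1]$ and have polynomial Lipschitz constants.

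*Step 2: decoding real vectors.* For rational $t\in[-1,1]$, define the polynomial
$$\sigma_{t,J}(x)=\frac{\int_{-1}^x(1-(s-t)^2/4)^J\,ds}{\int_{-1}^1(1-(s-t)^2/4)^J\,ds}.$$
It increases from $0$ to $1$ on $[-1,1]$. The denominator is at least $3/(4\sqrt J)$. Therefore, on $[-1,1]$,
$$\sigma_{t,J}'(x)\leqslant2\sqrt J\,e^{-J(x-t)^2/4},\qquad|\sigma_{t,J}(x)-1_{x>t}|\leqslant3e^{-J(x-t)^2/4}.\tag{16}$$
Set $J=n^3$, $\sigma_t=\sigma_{t,J}$, $\tau=1/(12n)$ and $t_j=6j\tau\in[0,1/2]$ for $j=0,\dots,n$. Define
$$\zeta_j=(\sigma_{t_j}(q_i))_{i=1}^n,\qquad\omega_j=\prod_{i=1}^n\big[1-\sigma_{t_j-2\tau}(q_i)\big(1-\sigma_{t_j+2\tau}(q_i)\big)\big],$$
$$W=\frac1{n+1}\sum_j\omega_j\chi(\zeta_j),\qquad Z_i=\frac1{n+1}\sum_j\omega_j\chi(\zeta_j)\big(2e_i(\zeta_j)-1\big),$$
and $U=Z\sum_{l=0}^{J-1}(1-W)^l$. Since $|Z_i|\leqslant W\leqslant1$, we have $\|U\|\leqslant1$. At $q=z$, we have exactly $W=1$ and $U=z$.

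If some $|q_i-t_j|\leqslant\tau$, then $\omega_j\approx0$ by (16). Otherwise, $\zeta_j$ is within $e^{-\Omega(n)}$ of a Boolean word. Thus, $Z\approx Wz$ and
$$U\approx\big(1-(1-W)^J\big)z.\tag{17}$$

Let $\xi=q^\top z/n$ and $\xi_0=1-\epsilon_0/2$, and suppose that $\xi\geqslant\xi_0$. Then $\sum_i|q_i-z_i|\leqslant\epsilon_0n/2$, so thresholding $q$ at any $t_j$ makes at most $\epsilon_0n$ errors. One of the $n+1$ disjoint intervals $(t_j-3\tau,t_j+3\tau)$ contains no coordinate of $q$. For this $j$, $\omega_j\chi(\zeta_j)\approx1$. Hence, $W\geqslant1/(2n)$ and
$$U\approx z\qquad\text{whenever }\xi\geqslant\xi_0.\tag{18}$$

*Step 3: the static gain.* For an integer $J'$ chosen below, let
$$\beta(x)=\Big(\frac{x-\xi_0}{1-\xi_0}\Big)^6\sigma_{\xi_0,J'}(x).$$
Then $\beta(1)=1$. By (16), there is an absolute constant $\Lambda$ such that $|\beta'|\leqslant\Lambda$ on $[-1,1]$ and $|\beta|\leqslant\Lambda J'^{-3}$ on $[-1,\xi_0]$. Define
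$$F(q)=\big(q-\beta(q^\top U/n)\,U,\ \beta(q^\top U/n)\mathbf 1\big),\qquad F^\circ(q)=\big(q-\beta(\xi)z,\ \beta(\xi)\mathbf 1\big).$$
Since $\|z\|_2=\|\mathbf 1\|_2=\sqrt n$, the triangle inequality gives
$$\tfrac1{\sqrt2}\|q-q'\|_2\leqslant\|F^\circ(q)-F^\circ(q')\|_2\leqslant(1+2\Lambda)\|q-q'\|_2.$$

Each component of $F-F^\circ$ is bounded on $\mathbb P$ by $O(J'^{-3})+e^{-\Omega(n)}$. For $\xi\geqslant\xi_0$, this follows from (18). For $\xi<\xi_0$, (17) gives $q^\top U/n\leqslant\xi_0+e^{-\Omega(n)}$, so both values of $\beta$ are this small.

These components are polynomials of degree at most $J'n^{c_0}$, for an absolute integer $c_0$. By Markov's inequality, the derivative of a polynomial on $[-1,1]$ is bounded by its squared degree times its maximum modulus. Apply this in each variable, with $J'=n^{2c_0+2}$. Every entry of the Jacobian of $F-F^\circ$ is then $O(n^{-2})$, so the Euclidean Lipschitz constant of $F-F^\circ$ is at most $1/5$ for large $n$. Consequently, $\Phi=2F$ satisfies (8) in the Euclidean norm with $\kappa_0=3+4\Lambda$.

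*Step 4: reduction.* The formulas for $\Phi$ have polynomial size, so Lemma 1 gives a system in the stated class. Since $\Phi(z)=(0,2\cdot\mathbf 1)$ exactly, the plant with $p=z$ can be simulated without knowing $z$.

Set $\nu_0=\sqrt{\epsilon_0}$. An estimate with $\|\hat p-z\|_2\leqslant\nu_0\sqrt n$ has at most $\epsilon_0n$ wrong signs, and decoding them gives the satisfying assignment. For an arbitrary formula with at most one solution, run this procedure within its time bound and verify the decoded assignment. Since $n=\Theta(n_0)$, the claims follow from [15], [16]. ∎
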